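# On the threshold of instability for learning algorithms: Q-learning fails beyond the local setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayesta, Foss, Jonckheere and Puricelli showed that local learning algorithms are transient in a family of two-queue systems when their initial policy lies in a certain interval. We replace that interval by a criterion that is sharp up to its critical case, and we remove the locality assumption. The criterion covers all history-dependent agents with a given initial policy, any number of queues and actions, and jumps with only a finite mean. When it holds, every such agent lets all queues grow linearly, almost surely. When it fails strictly, jumps are bounded and service on the boundary is fast enough, some such agent is stable. For load balancing we find the asymptotically optimal constant in the threshold. We then prove that Q-learning also fails in situations the criterion does not cover, including stable initial policies and ordinary networks with fixed service rates.

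## 1 Introduction

On a finite Markov Decision Process (MDP), Q-learning finds an optimal policy provided that it keeps trying every state-action pair and its step sizes decrease suitably [13, 14]. Queueing models have infinitely many states. An agent that controls them online may be carried away from the region it knows, and never return to use what it has learned.

Positive results in this setting usually rely on extra help. The policy gradient methods of [3, 4] start from a stable policy, and the algorithm of [9] uses a simulator. Without such help, deep reinforcement learning has been observed to destabilize small queueing networks [8].

The closest earlier work is that of Ayesta, Foss, Jonckheere and Puricelli [1]. They study Local Learning Processes (LLPs), which keep a table at each state and update it by a rule invariant in space and time. Their model has two queues, two actions, unit jumps, and a technical inequality between the drifts. Their Theorem 4.1 gives an interval of initial policies for which every LLP is transient and has discounted cost of order $1/(1-\gamma)$. They support the extension to decreasing step sizes and holding costs by simulation, and list heavy tails as an open problem. Their revised version also reports simulations for systems without extra service capacity on the axes.

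We improve this theorem in three ways.

1. **A sharp criterion for all agents.** Theorem 4.1 identifies a number $L_*(q)$ whose sign decides whether the initial policy $q$ forces instability. It needs neither locality nor the technical inequality, and its instability part allows heavy tails.
2. **The optimal constant.** For load balancing, the threshold in [1] is $\alpha_0/\varrho$, where $\varrho$ is a drift. Corollary 4.2 shows that the correct threshold is asymptotic to $\alpha_0/\kappa$, even among LLPs, where $\kappa$ is a no-return probability. The ratio $\kappa/\varrho$ is unbounded.
3. **Further failures of Q-learning.** Section 5 treats the whole overload range of server allocation, arbitrary bounded initial tables, and networks with fixed service rates.

The proof in [1] uses regeneration times of the kind known for random walks in random environment [12]. An agent with unrestricted memory has no independent cycles. Its state process is closer to an excited random walk [2], especially in the general form of [7], except that the drift at old states is chosen by a controller. We use a subadditive control problem instead. The key step shows, by rejection sampling, that the states already visited are of little value to the controller.

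Two ideas are taken from [1]: counting first visits, and making repeated attempts to enter a cone. Theorem 5.3 uses the known fact that optimistic initial values make a greedy agent alternate between actions [11, Section 2.6]. It combines this with a weighted, localized form of the rotor-walk estimate of Holroyd and Propp [6, Proposition 13].

Section 2 describes the agents and the model, and Section 3 treats the model without boundary. Section 4 states the main result and outlines its proof. Section 5 concerns Q-learning, and Section 6 lists what remains open. Full proofs are in the Appendix.

## 2 Main setting

### 2.1 Agents with a given initial policy

Let $\mathcal S\subset\mathbb Z^d$ be the state space, $\mathcal A$ a finite action set and $p(y\mid x,a)$ the transition probabilities. We write $|x|$ for the $l_1$ norm and $X_{n,i}$ for the $i$th coordinate of $X_n$.

An *agent* specifies the law of $A_n$ given $\mathcal F_n=\sigma(X_0,A_0,\dots,X_n)$. Private randomization is allowed, since it can be averaged out. The state $X_n$ is *new* if it differs from $X_0,\dots,X_{n-1}$.

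**Definition 2.1.** Let $q$ be a probability on $\mathcal A$ with $q_*:=\min_aq(a)>0$. A *$q$-agent* is an agent that draws $A_n$ from $q$ whenever $X_n$ is new.

Nothing is required at other times. Every LLP of [1] is a $q$-agent, where $q$ is its initial policy.

**Definition 2.2.** An agent

- is *transient* if, for each bounded set, there is a starting state from which it avoids that set forever with positive probability;
- *escapes linearly* if $\liminf_nX_{n,i}/n>0$ a.s., for all $i$ and all starting states;
- is *stable* if $\sup_n\mathbb E|X_n|<\infty$ and a fixed bounded set is reached in finite mean time, from every starting state.

The first notion is that of [1], where irreducibility is a standing assumption.

### 2.2 Model 1: queueing networks

**Model 1.** Let $\mathcal S=\mathbb Z^d_+$ and fix an integer $b\ge1$. A state is *interior* if $\min_ix_i\ge b$, and is a *boundary* state otherwise.

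- **(M1)** At interior states, $p(x+\xi\mid x,a)=\nu_a(\xi)$ for fixed laws $\nu_a$. Moreover, $\sup_{x,a}\sum_y|y-x|\,p(y\mid x,a)<\infty$.
- **(M2)** The means $d_a$ of the laws $\nu_a$ satisfy $\varrho:=\min_a\langle d_a,l\rangle>0$ for some Euclidean unit vector $l$.
- **(M3)** From every state, every action increases $|x|$ with positive probability. There is $p_0>0$ such that $\max_ap(x+e_i\mid x,a)\ge p_0$ whenever $x$ is interior or $x_i<b$.

Condition (M3) is our explicit form of irreducibility; see also Remark C.2. The following examples come from [1]. Both have $d=2$, $b=1$ and the actions $r$ (red) and $g$ (green), and are observed at their jump times.

**Example 1: load balancing.** Jobs arrive at rate $\lambda$. Action $a$ sends a job to queue 1 with probability $p_a\in(0,1)$, and to queue 2 otherwise. The service rates are $\mu_1,\mu_2$ when both queues are busy. A lone busy queue is served at rate $\widetilde\mu$.

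**Example 2: server allocation.** Each queue receives jobs at rate $\lambda$. When both are busy, red serves queue 1 and green serves queue 2, at rate $\mu$. A lone busy queue is served at rate $\widetilde\mu$.

We call the boundary *$\eta$-draining* if, at every boundary state $x\ne0$ and under every action, the jump lies in $\{-e_1,\dots,-e_d\}$ with probability at least $1-\eta$. In both examples this holds once $\widetilde\mu$ is large.

### 2.3 Online Q-learning

Fix a cost $c$, a discount factor $\gamma_0\in[0,1)$, an exploration rate $\varepsilon\in[0,1]$ and step sizes $\delta_n\in(0,1]$. With probability $\varepsilon$ the algorithm *explores* by choosing a uniform action. Otherwise it is *greedy*, and chooses uniformly among the minimizers of $\widehat Q_n(X_n,\cdot)$. It then changes one entry:
$$\widehat Q_{n+1}(X_n,A_n)=(1-\delta_n)\widehat Q_n(X_n,A_n)+\delta_n\Big(c(X_n,A_n,X_{n+1})+\gamma_0\min_a\widehat Q_n(X_{n+1},a)\Big).$$
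The *local cost* is $c(x,a,y)=|y|-|x|$, and the *holding cost* is $c(x,a,y)=|x|$. With a constant initial table, Q-learning is a $q$-agent with $q$ uniform, whatever the cost and step sizes.

As in [1], performance is measured by
$$J_\gamma(x)=\mathbb E\sum_{n\ge0}\gamma^n\big(|X_{n+1}|-|X_n|\big)=-|x|+(1-\gamma)\sum_{n\ge1}\gamma^{n-1}\mathbb E|X_n|,\tag{2.1}$$
where $X_0=x$. Stable agents have $J_\gamma(x)=O(1)$ as $\gamma\to1$.

## 3 Model 2: the free process

**Model 2.** Let $\mathcal S=\mathbb Z^d$, $X_0=0$ and $p(x+\xi\mid x,a)=\nu_a(\xi)$ for all $x$, where the $\nu_a$ have finite means and satisfy (M2). Agents in this model are called *free*.

For $u:\mathcal A\to\mathbb R$, put $U_n=\sum_{t<n}u(A_t)$, and let $h_n(u)$ be the infimum of $\mathbb EU_n$ over free $q$-agents. A $q$-agent that forgets its history at time $n$ and starts again is still a $q$-agent. Hence $h_{n+m}\le h_n+h_m$, and
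$$h(u):=\lim_n\frac{h_n(u)}n=\inf_n\frac{h_n(u)}n$$
exists. Taking $u(a)=\langle d_a,e_i\rangle$ gives
$$L_i(q):=\inf_{n\ge1}\ \inf_{\text{free }q\text{-agents}}\frac{\mathbb EX_{n,i}}n,\qquad L_*(q):=\min_iL_i(q).$$
Thus $L_i(q)$ is the slowest mean growth that a $q$-agent can impose on queue $i$ away from the boundary.

We need a pathwise bound that is uniform over agents. For a family of processes, write $Y_n\succeq Z_n$ if, for every $\zeta>0$,
$$\mathbb P(Y_n<Z_n-\zeta n-K\text{ for some }n)\to0\quad\text{as }K\to\infty,$$
uniformly over the family. Write $Y_n\simeq Z_n$ if also $Z_n\succeq Y_n$. These relations are transitive and additive, and $Y_n\succeq Z_n$ implies $\liminf(Y_n-Z_n)/n\ge0$ a.s.

Call a free agent *admissible* if it plays $q$ at every new state $x$ with $\langle x,l\rangle\ge0$.

**Theorem 3.1.** *Over the family of admissible agents, $U_n\succeq h(u)n$ for every $u$, and $X_{n,i}\succeq L_i(q)n$ for every $i$.*

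The proof is in Appendix B.

## 4 Main result for $q$-agents

**Theorem 4.1.** *Consider Model 1.*

*(i) If $L_*(q)>0$, every $q$-agent is transient and escapes linearly. From every starting state $x$,*
$$\liminf_n\frac{X_{n,i}}n\ge L_i(q)\quad\text{a.s. for all }i,$$
$$\sum_iL_i(q)\le\liminf_{\gamma\to1}(1-\gamma)J_\gamma(x)\le\limsup_{\gamma\to1}(1-\gamma)J_\gamma(x)<\infty.$$

*(ii) Suppose that $L_*(q)<0$ and all jumps have length at most $B$. There are $\eta>0$ and a $q$-agent, depending only on $(\nu_a)$, $q$, $b$ and $B$, such that this agent is stable for every $\eta$-draining boundary.*

For bounded jumps, no condition on $q$ and the interior dynamics can therefore improve on (i), except possibly when $L_*(q)=0$.

We now make the criterion explicit in the setting of [1], where $\mathcal A=\{r,g\}$ and all jumps are of the form $\pm e_i$. Identify $q$ with $q(r)$, and put
$$d(\alpha)=\alpha d_r+(1-\alpha)d_g,\qquad \varrho_1=\min_{0\le\alpha\le1}|d(\alpha)|\ge\varrho.$$
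Let $I$ be the interval of $\alpha\in[0,1]$ for which all coordinates of $d(\alpha)$ are positive. Assume it is nonempty, with endpoints $\alpha_0<\alpha_1$. Let $\kappa$ be the probability that the random walk with step law $\nu_g$ never returns to its starting point.

**Corollary 4.2.** *(a) If $\alpha_0/\varrho_1<q<1-(1-\alpha_1)/\varrho_1$, then $L_*(q)>0$.*

*(b) Suppose $I=(\alpha_0,1]$ with $\alpha_0>0$, and let $\mathcal E=\min_{k\in\mathbb N}\big(k\alpha_0+e^{-k\varrho^2/2}\big)$.*

- *If $q(\kappa-\mathcal E)>\alpha_0$, then $L_*(q)>0$.*
- *If $q(\kappa+\mathcal E)<\alpha_0$, the LLP that plays $q$ at new states and green elsewhere is stable whenever the boundary is $\eta$-draining with $\eta$ small enough.*

The interval obtained in [1, Appendix D] is that of (a) with $\varrho$ in place of $\varrho_1$, so (a) recovers the theorem of [1]. In Example 2 one has $\varrho_1\ge\sqrt2\varrho$.

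Part (b) is the situation of Example 1 in [1]. As $\alpha_0\to0$ with $\varrho$ bounded below, $\mathcal E=O(\alpha_0\log(1/\alpha_0))$. The threshold is then asymptotic to $\alpha_0/\kappa$, both for LLPs and for general agents.

**Remark 4.3.** The gain $\kappa/\varrho$ is unbounded. Let $d=2$, and let $d_g\to0$ with the probabilities $\nu_g(\pm e_i)$ bounded below. The green walk is at the origin at time $2n$ with probability of order $z^{2n}/n$, where $1-z=\sum_i\big(\sqrt{\nu_g(e_i)}-\sqrt{\nu_g(-e_i)}\big)^2\asymp|d_g|^2$. Hence $\kappa\asymp1/\log(1/|d_g|)$, whereas $\varrho\le|d_g|$.

**Remark 4.4.** The experiments in the first version of [1] have $\alpha_0=2/21$, $\alpha_1=1$, $\varrho_1=7/13$ and $q=1/2$. By (a), all four variants of Q-learning simulated there escape linearly. This includes the three that are not LLPs.

**Main steps of the proof.**

1. A $q$-agent can reproduce any $k$ opening moves by retrying until they occur. Complete freedom during $k$ steps is therefore worth a bounded amount, whatever the horizon (Lemma A.2).
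2. By (M2), at most times the process is about to leave its past behind for good. Together with Step 1, this gives Theorem 3.1.
3. In Model 1, the process repeatedly finds itself deep inside an almost unvisited orthant. Each time, it stays there forever with probability at least $1/2$. This gives (i).
4. For (ii), the agent repeats a finite strategy that pushes one queue down, and the boundary then drains the others.

## 5 Q-learning beyond the criterion

The stable agent in Theorem 4.1(ii) is built from knowledge of the model. Q-learning can fail even when such an agent exists.

**Theorem 5.1.** *In Example 2, let $\mu<2\lambda$. Run Q-learning with a constant initial table and a cost depending only on $(|x|,|y|)$. Let $\delta_n$ be any function of $n$ and of the number of earlier updates of the current entry. Then, from every starting state,*
$$\frac{X_n}n\to\frac{2\lambda-\mu}{2(2\lambda+\mu)}\,(1,1)\quad\text{a.s.}$$

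The hypotheses of [1, Lemma 2.3] force $\mu/\lambda<1.22$. The bound $2$ is optimal: if $\mu,\widetilde\mu>2\lambda$, then $|X_n|$ has uniformly negative drift outside the origin under every action.

The conclusion of [1] asks for initial configurations that make learning stable. With the holding cost, no bounded one need exist.

**Theorem 5.2.** *In Example 1, suppose that $I=(\alpha_0,1]$ and*
$$\alpha_0<\alpha':=\frac{\lambda\min(\mu_1,\mu_2)(\lambda-\mu_1-\mu_2)}{2(\lambda+\mu_1+\mu_2)^3}.$$
*Run Q-learning with the holding cost, with step size at least some $\delta>0$ at the first update of each entry. Then it escapes linearly for every bounded initial table and every $\varepsilon\in[0,1]$.*

In the regime of [1], $\alpha_0=(\mu_2-\lambda(1-p_g))/(\lambda(p_g-p_r))$, so the hypothesis holds when $\mu_2$ is slightly above $\lambda(1-p_g)$. The theorem then covers the greedy algorithm started from the all-green policy, which is stable for large $\widetilde\mu$.

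Finally, we drop both homogeneity and the common direction (M2).

**Theorem 5.3.** *Let $\mathcal S=\mathbb Z^d_+$ with $d\ge2$. Suppose that jumps are bounded, that $\inf_{x,a}\sum_ip(x+e_i\mid x,a)>0$, and that for some $v\in\mathbb R^d_+$*
$$\liminf_{|x|\to\infty}\frac1{|\mathcal A|}\sum_a\sum_yp(y\mid x,a)\langle v,y-x\rangle>0.\tag{5.1}$$
*Run Q-learning with the holding cost, $\widehat Q_0\equiv0$, any $\varepsilon\in[0,1]$ and $\delta_n=(n+1)^{-\omega}$, where $1-1/d<\omega\le1$. Then, almost surely:*

- *each bounded set is visited $o(n^\omega)$ times before time $n$;*
- *$\sup_n\max_a\widehat Q_n(x,a)=o(|x|)$ as $|x|\to\infty$.*

*Consequently $n^{-1}\sum_{t<n}|X_t|\to\infty$ a.s., and $J_\gamma(x)\to\infty$ as $\gamma\to1$.*

The optimal action values satisfy $Q^*(x,a)\ge|x|$, so the table fails to converge to $Q^*$ at all but finitely many states. For $d=2$, the theorem covers every exponent $\omega$ allowed by the Robbins–Monro conditions.

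For example, take $d$ servers with fixed rates $\mu_i$, and let the action choose the queue of the next arrival. If $d\mu_1<\lambda<\sum_i\mu_i$, then joining the shortest queue is stable, while (5.1) holds with $v=e_1$.

## 6 Conclusion, extensions and future work

The instability found in [1] does not depend on the locality of the updates. It is caused by the fixed policy used at new states, and the sign of $L_*(q)$ determines when no behavior at old states can compensate for it.

Three questions remain open here. We do not treat $L_*(q)=0$. When $L_*(q)<0$, we do not classify the boundaries that admit a stable agent. Finally, Theorem 5.3 gives instability in time average, and we do not prove transience under its hypotheses.

## A Mathematical framework

In Model 2 we realize the jumps as $\xi_{t+1}=\xi^{A_t}_{t+1}$, where the variables $\xi^a_t\sim\nu_a$ are independent. Put $S_n=\langle X_n,l\rangle$ and $D_n=\max_{t\le n}S_t-S_n$.

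**Lemma A.1.** *(i) Fix $m$ and $C$. Over all filtrations and all $\mathcal F_{t+m}$-measurable variables $Y_t$ with $|Y_t|\le C$,*
$$\sum_{t<n}Y_t\simeq\sum_{t<n}\mathbb E(Y_t\mid\mathcal F_t).$$
*(ii) Let $G$ be integrable for each $\nu_a$. Over all free agents and all $\mathcal F_t$-measurable weights $w_t\in[0,1]$,*
$$\sum_{t<n}w_tG(\xi_{t+1})\simeq\sum_{t<n}w_t\,\nu_{A_t}(G).$$

*Proof.* (i) Splitting $t$ by its residue modulo $m$ writes the difference as a sum of $m$ martingales with bounded increments. By Azuma's inequality, its modulus exceeds $K+\zeta n$ with probability at most $2m\exp(-c(K+\zeta n)^2/n)$. The sum of these bounds over $n$ tends to $0$ as $K\to\infty$.

(ii) Write $G=G'+G''$, with $G'$ bounded and $\sum_a\nu_a(|G''|)<\zeta$. Part (i), with the filtration $\sigma(\mathcal F_t,A_t)$, handles $G'$. The contribution of $G''$ is at most $\zeta n+\sum_{t<n}\sum_a|G''(\xi^a_{t+1})|$. The last sum does not depend on the agent, and its terms are i.i.d. in $t$ with mean less than $\zeta$. Apply the strong law and let $\zeta\to0$. ∎

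In particular, over all free agents,
$$X_{n,i}\simeq\sum_{t<n}\langle d_{A_t},e_i\rangle,\qquad S_n\succeq\varrho n.\tag{A.1}$$

**Lemma A.2.** *Let $|u|\le1$. Let $\pi$ be a free agent that plays $q$ at every time $t\ge k$ at which $X_t$ is new. Then $\mathbb E^\pi U_m\ge h_m(u)-2kq_*^{-k}$ for all $m$.*

*Proof.* Construct an agent that works in rounds of $k$ steps, playing $q$ at each step. At the end of a round it translates that round to start at the origin, and accepts it with probability
$$\prod_{t<k}\frac{q_*\,\pi(a_t\mid x_0,a_0,\dots,x_t)}{q(a_t)}\le1.$$
A round is accepted with probability $q_*^k$, and an accepted round has the law of the first $k$ steps of $\pi$. After the first acceptance the agent follows $\pi$, as if time had begun at the start $T$ of the accepted round.

A state that is new for the whole history is also new for the history since $T$. So this is a $q$-agent, and $\mathbb EU_m\ge h_m(u)$. Moreover, $U_{T+m}-U_T$ has the law of $U_m$ under $\pi$, and it differs from $U_m$ by at most $2T$. Finally, $\mathbb ET\le kq_*^{-k}$. ∎

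**Lemma A.3.** *For each $\zeta>0$ there is $K$ such that $\sum_{t<n}\mathbf I(D_t\ge K)\preceq\zeta n$ over all free agents.*

*Proof.* Let $f=0$ on $(-\infty,0]$ and $f'(s)=\min(s/K,1)$ for $s\ge0$. With $\psi_t=S_{t+1}-S_t$ we have $D_{t+1}=(D_t-\psi_t)^+$. Therefore
$$f(D_{t+1})=f(D_t-\psi_t)\le f(D_t)-f'(D_t)\psi_t+\min(|\psi_t|,\psi_t^2/K).$$
Sum over $t<n$, use $f(D_n)\ge0=f(D_0)$, and apply Lemma A.1(ii) twice:
$$\varrho\sum_{t<n}\mathbf I(D_t\ge K)\preceq\sum_{t<n}f'(D_t)\psi_t\preceq n\max_a\mathbb E_{\nu_a}\min\big(|\langle\xi,l\rangle|,\langle\xi,l\rangle^2/K\big).$$
The maximum tends to $0$ as $K\to\infty$, by dominated convergence. ∎

## B Proof of Theorem 3.1

Assume $|u|\le1$ and fix $\zeta>0$. Choose $K$ from Lemma A.3. By (A.1), there is $k$ such that every free agent satisfies
$$\mathbb P(S_j\le K\text{ for some }j\ge k)\le\zeta.$$
Then choose $m\ge2kq_*^{-k}/\zeta$.

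Condition on a history up to time $t$ with $D_t<K$. The continuation, translated by $-X_t$, is a free agent $\pi$. Suppose $x$ is new for $\pi$ and $\langle x,l\rangle>K$. Then $\langle X_t+x,l\rangle>\max_{j\le t}S_j\ge0$, so $X_t+x$ is new for the original agent, and $\pi$ plays $q$ there.

Modify $\pi$ so that it always plays $q$ from the first time $j\ge k$ with $S_j\le K$. The modified agent satisfies the hypothesis of Lemma A.2, and it agrees with $\pi$ outside an event of probability at most $\zeta$. Hence
$$\mathbb E(U_{t+m}-U_t\mid\mathcal F_t)\ge h_m(u)-\zeta m-2\zeta m\ge m\big(h(u)-3\zeta\big).$$
When $D_t\ge K$ we use the trivial bound $-m\ge m(h(u)-2)$. Lemmas A.1(i) and A.3 now give
$$\sum_{t<n}(U_{t+m}-U_t)\succeq m\big(h(u)-5\zeta\big)n.$$
The left side differs from $mU_n$ by at most $m^2$. Since $\zeta$ is arbitrary, $U_n\succeq h(u)n$. The statement for $X_{n,i}$ follows from (A.1). ∎

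## C Proof of Theorem 4.1

### C.1 Escape through an orthant

Let $\mathcal C_K=\{x\in\mathbb Z^d:\min_ix_i\ge-K\}$, and fix a coordinate $j$. A time $t$, with $y=X_t$, is a *$K$-launch* if:

- all states of $y+\mathcal C_K$ are interior;
- those visited before $t$ lie on the ray $\{y-ke_j:k\ge1\}$.

**Lemma C.1.** *Consider a $q$-agent in Model 1, or any agent in Example 1 or 2. Let $\Pi$ be a family of free agents over which $X_{n,i}\succeq c_in$, with $c_i>0$ for all $i$. Suppose that, for each $K$ and at each $K$-launch with $|y|$ large enough, the process $(X_{t+n}-y)_n$ follows a member of $\Pi$ until it leaves $\mathcal C_K$. Then $\liminf X_{n,i}/n\ge c_i$ a.s. for all $i$.*

*Proof.* Let $E$ be the event in the conclusion. Choose $K$ so that each member of $\Pi$ stays in $\mathcal C_K$ forever with probability at least $1/2$. Then $\mathbb P(E\mid\mathcal F_t)\ge1/2$ at each $K$-launch with $|y|$ large. By Lévy's zero-one law, it suffices to show that such launches occur infinitely often.

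By (M3), for each $R$ the process leaves $\{|x|\le R\}$ within $R+1$ steps with probability bounded below, whatever the past. So $|X_n|$ has infinitely many strict records.

From a record, consider the following path of unit steps. Raise to $b$ each coordinate that is below $b$. Then take $K$ steps in each direction $e_i$. Finally take $dK$ steps in direction $e_j$, and call the endpoint $y$.

All states on this path are new. A $q$-agent therefore follows it with probability at least $(q_*p_0)^{bd+2dK}$. In the two examples, its probability is bounded below under any actions. Every $x\in y+\mathcal C_K$ is interior and satisfies $|x|\ge|y|-dK$. The only earlier states with so large a norm lie on the last segment. Hence the path ends in a launch, and a second application of Lévy's law completes the proof. ∎

*Proof of Theorem 4.1(i).* The agent that always plays $q$ shows that $\sum_aq(a)d_a$ has positive coordinates. By (M2), $l_j>0$ for some $j$. We use this $j$ in the definition of a launch.

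At a launch, let a free agent imitate the translated continuation until it leaves $\mathcal C_K$, and play $q$ afterwards. Since $\langle-ke_j,l\rangle<0$, this agent is admissible. Theorem 3.1 and Lemma C.1 give the almost sure bounds.

If $\min_ix_i$ is large, time $0$ is a launch and $x+\mathcal C_K$ misses any prescribed bounded set. This proves transience.

Fatou's lemma gives $\liminf\mathbb E|X_n|/n\ge\sum_iL_i(q)$, and (M1) gives $\mathbb E|X_n|\le|x|+Cn$. The cost bounds follow from (2.1) and $(1-\gamma)^2\sum_nn\gamma^{n-1}=1$. ∎

**Remark C.2.** The proof of transience did not use (M3). For unit jumps and $b=1$, the bound $J_\gamma(x)\asymp1/(1-\gamma)$ needs only that the interior be reachable from $x$. Indeed, $L_i(q)>0$ forces $\max_a\nu_a(e_i)>0$. A self-avoiding path stopped at its first interior state, followed by the last two stages of the path above, then produces a launch with positive probability. So recovering the theorem of [1] requires no added irreducibility.

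Also, [1] places $d(\alpha)$ in the closed quadrant for $\alpha\in(\alpha_0,\alpha_1)$, while we use the open one. This makes no difference. A coordinate vanishing inside that interval would vanish identically. Condition (M2) would then give $d_g\in\mathbb R^2_+$, contrary to the negative drift assumed there for green.

### C.2 Stabilization

Given integers $m$ and $M$, divide time into *cycles*. A cycle starting at $t$ has length $m$ if $X_t,\dots,X_{t+m-1}$ are interior. Otherwise it ends $M$ steps after its first visit to the boundary.

**Lemma C.3.** *Let jumps have length at most $B$, and fix $i$, $m$ and $c>0$. There are $M$ and $\eta>0$, depending only on $B$, $m$ and $c$, with the following property. Suppose that in each cycle, until it meets the boundary, the agent follows a translate of a free agent with $\mathbb EX_{m,i}\le-2c$. This free agent may depend on the past. If the boundary is $\eta$-draining, the agent is stable.*

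*Proof.* Let $V(x)=x_i+\theta\sum_kx_k$ with $\theta=\min(1,c/(mB))$. A jump changes $V$ by at most $2B$, and each of the free agents satisfies $\mathbb EV(X_m)\le-c$. Take $M\ge4Bm/\theta$ and $R=mB+M$.

Consider a cycle starting with $|x|>R$. If it meets the boundary, then with probability at least $1-M\eta$ its next $M$ jumps all lie in $\{-e_1,\dots,-e_d\}$, because such jumps keep the process on the boundary. The mean change of $V$ in these steps is at most
$$-\theta M(1-M\eta)+2BM^2\eta\le-2Bm$$
for small $\eta$. The omitted steps of the free agent could have lowered $V$ by at most $2Bm$. So the mean change of $V$ over the cycle is at most $-c$.

The rest is standard drift analysis [5]. Cycles have bounded length and $V\ge0$. By Azuma's inequality, the time from a cycle start at $x$ to the next cycle start in $\{|\cdot|\le R\}$ exceeds $n$ with probability at most $C_xe^{-c'n}$, uniformly in the past. Decomposing according to the last such start before time $n$ gives
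$$\mathbb E|X_n|\le C_x(|x|+Bn)e^{-c'n}+C\sum_{k\ge0}(R+Bk)e^{-c'k}.\qquad∎$$

In Examples 1 and 2, any given state can be reached from $\{|\cdot|\le R\}$ through the origin, in bounded time and with probability bounded below under any actions. There the agent is also positive recurrent in the sense of [1].

*Proof of Theorem 4.1(ii).* Since $L_i(q)<0$ for some $i$, there are $m$ and a free $q$-agent $\pi$ with $\mathbb EX_{m,i}<0$. Start $\pi$ afresh in each cycle, and play $q$ from the first boundary visit to the end of the cycle. This is a $q$-agent, and Lemma C.3 applies. ∎

## D Proofs of Corollary 4.2 and Theorems 5.1 and 5.2

Let $N_n$ count the red actions before time $n$.

**Proof of Corollary 4.2.** Put $\underline\alpha=h(\mathbf I_{\{r\}})$ and $\overline\alpha=1-h(\mathbf I_{\{g\}})$. For a free agent, $\mathbb EX_n=n\,d(\mathbb EN_n/n)$. Since $d(\cdot)$ is affine, $L_*(q)>0$ exactly when $\underline\alpha,\overline\alpha\in I$.

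Let $R_n$ count the distinct states among $X_0,\dots,X_{n-1}$. A free $q$-agent satisfies
$$\mathbb EN_n\ge q\,\mathbb ER_n,\qquad n-\mathbb EN_n\ge(1-q)\,\mathbb ER_n.\tag{D.1}$$

(a) Unit jumps give $R_n\ge|X_n|$, so $\mathbb ER_n\ge|\mathbb EX_n|\ge\varrho_1n$. Thus
$$\alpha_0<q\varrho_1\le\underline\alpha\le\overline\alpha\le1-(1-q)\varrho_1<\alpha_1.$$

(b) Let $k$ attain the minimum in $\mathcal E$, and put $\chi=e^{-k\varrho^2/2}$. We claim that every free agent satisfies
$$|\mathbb ER_n-\kappa n|\le k\,\mathbb EN_n+\chi n+k.\tag{D.2}$$

By Hoeffding's lemma, $\exp(-\varrho S_n+n\varrho^2/2)$ is a supermartingale. Hence the event $F_t$ of a return to $X_t$ after more than $k$ steps has probability at most $\chi$. Let $G_t$ be the event that the walk with steps $\xi^g_{t+1},\dots,\xi^g_{t+k}$ does not return to its start. The same bound gives $\kappa\le\mathbb P(G_t)\le\kappa+\chi$.

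As in the classical treatment of the range [10], count each state at its last visit before $n$. All but at most $kN_n+k$ times $t<n$ satisfy $t+k<n$ and $A_t=\dots=A_{t+k-1}=g$. For these times, the indicator that $t$ is a last visit lies between $\mathbf I(G_t)-\mathbf I(F_t)$ and $\mathbf I(G_t)$. Summing and taking expectations proves (D.2).

By (D.1) and (D.2), $\underline\alpha\ge q(\kappa-k\underline\alpha-\chi)$. If $q(\kappa-\mathcal E)>\alpha_0$, this excludes $\underline\alpha\le\alpha_0$, so $L_*(q)>0$.

Now suppose $q(\kappa+\mathcal E)<\alpha_0$, that is, $q(\kappa+\chi)<(1-qk)\alpha_0$. The agent in the statement is an LLP, since its table need only mark visited states. In any cycle it follows a free agent that plays red only at new states, and there with probability at most $q$. By (D.2), the frequency $\alpha=\mathbb EN_m/m$ of this free agent satisfies
$$\alpha\le q(\kappa+k\alpha+\chi+k/m).$$
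For large $m$ this gives $\alpha\le\alpha''$, with a constant $\alpha''<\alpha_0$. Some coordinate $i$ of $d(\cdot)$ vanishes at $\alpha_0$ and is positive at $1$. For this coordinate, $\mathbb EX_{m,i}\le m\,d(\alpha'')_i<0$. Apply Lemma C.3. ∎

**Proof of Theorem 5.1.** At a $K$-launch, continue the algorithm on $\mathbb Z^2$ with the interior jump laws. Reset the entries and counters outside $y+\mathcal C_K$, and extend the cost as a function of the coordinate sums. After translation, this is a free agent that agrees with the true process until it leaves $\mathcal C_K$. Let $\Pi$ be the family of all these agents.

Put $T_n=X_{n,1}+X_{n,2}$ and $Y_n=X_{n,1}-X_{n,2}$. Under any actions, $T$ is a simple random walk with drift $\Delta=(2\lambda-\mu)/(2\lambda+\mu)>0$. We may sample it in advance. An upward step is then $e_1$ or $e_2$ with equal probability, and the action decides the direction of a downward step.

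Let $1\le\sigma_1<\sigma_2<\cdots$ be the times $\sigma$ such that $T_s<T_\sigma\le T_{s'}$ whenever $s<\sigma\le s'$. For a biased simple random walk these times are a.s. finite, and the gaps $G_k=\sigma_{k+1}-\sigma_k$ are i.i.d. with finite mean (a special case of [12]).

From time $\sigma_k$ on, the algorithm uses only entries that are untouched at time $\sigma_k$. Reflect the future in the diagonal line through $X_{\sigma_k}$, and exchange red and green. This preserves costs and step sizes. It therefore preserves the law of the future, given $T$ and the history up to $\sigma_k$. So $Z_k=Y_{\sigma_{k+1}}-Y_{\sigma_k}$ is conditionally symmetric, and $|Z_k|\le G_k$. For any $M$,
$$|Y_n|\le\sigma_1+M+\max_{j\le n}\Big|\sum_{k\le j}Z_k\mathbf I(G_k\le M)\Big|+\sum_{k\le n}G_k\mathbf I(G_k>M).$$
The maximum is $\simeq0$ by Lemma A.1(i). The last sum does not depend on the agent, and its terms have arbitrarily small mean when $M$ is large. Hence $Y_n\simeq0$ and $X_{n,i}\simeq\Delta n/2$ over $\Pi$.

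By Lemma C.1, the true process satisfies $\liminf X_{n,i}/n\ge\Delta/2$ for $i=1,2$. It is eventually interior, so $|X_n|/n\to\Delta$. The claimed limit follows. ∎

**Proof of Theorem 5.2.** Let $C=\sup|\widehat Q_0|$. By induction, all entries stay at least $-C$, and the first update of an entry at $x$ raises it to at least $\delta|x|-C$. Suppose $|x|>2C/\delta$ and green is played at the first visit to $x$. Then red is the only greedy action at the second visit, and is played with probability at least $1/2$.

At a $K$-launch with $|y|>2K+2C/\delta$, let a free agent imitate the process until it leaves $\mathcal C_K$, and play red afterwards. Put $T_n=X_{n,1}+X_{n,2}$ and $\Sigma=\lambda+\mu_1+\mu_2$.

Let $t$ be a strict record time of $T$, including $t=0$. If the exit has occurred, red is played at $t$. Otherwise the true state is new, and an arrival followed by a departure from the same queue has probability at least $p':=\lambda\min(\mu_1,\mu_2)/\Sigma^2$. In both cases, given $\mathcal F_t$, red is played at the state $X_t$ at time $t$ or $t+2$ with probability at least $p'/2$.

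Distinct records have distinct states, and there are at least $T_n$ records before time $n$. Lemma A.1(i) gives
$$N_n\succeq\frac{p'}2T_n\simeq\frac{p'(\lambda-\mu_1-\mu_2)}{2\Sigma}\,n=\alpha'n.$$
Since $N_n\le n$, (A.1) yields $X_{n,i}\succeq n\min\{d(\alpha')_i,d(1)_i\}$. These constants are positive, so Lemma C.1 applies. ∎

## E Proof of Theorem 5.3

Let $B$ bound the jumps. After perturbing and rescaling $v$, we may assume that all $v_i>0$ and $B\max_iv_i\le1/2$. Put $V(x)=\langle v,x\rangle$. We include past exploration decisions in $\mathcal F_n$. Let $\tau(x)$ be the time of the first visit to $x$, and define
$$\Lambda_n(x,a)=\sum_{t<n}\delta_t\mathbf I(X_t=x,A_t=a),\qquad\Lambda_n(x)=\sum_a\Lambda_n(x,a).$$
By induction, $0\le\widehat Q_n(x,a)\le|x|/(1-\gamma_0)+B/(1-\gamma_0)^2$. The update rule then gives
$$\widehat Q_n(x,a)\le C_0|x|\,\Lambda_n(x)\qquad(x\ne0).\tag{E.1}$$

We show that small entries force the actions to be balanced, and that balance keeps $\Lambda_n$, and hence the entries, small.

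**Step 1: test functions.** For $z\in\mathcal S$ and $s\ge0$, let $W_{z,s}(x)=V(x)-V(z)-s|x-z|$. The hypotheses give $s_0,\theta\in(0,1]$ such that, for all $z$ and all $s\le s_0$:

- a jump changes $W_{z,s}$ by at most $1$;
- every action raises $W_{z,s}$ by at least $\theta$ with probability at least $\theta$;
- outside a fixed finite set $\mathcal S_0$, a uniform action raises $W_{z,s}$ by at least $2\theta$ in mean.

Choose $\Theta\ge1$ with $\theta(e^{\Theta\theta}-1)\ge2$, and put
$$\phi(w)=\mathbf I(w\ge0)\min\{e^{\Theta(w-2)},e^{-\theta(w-2)}\},\qquad F(w)=\int_{-\infty}^w\phi.$$
The function $F$ is bounded. Let $\Gamma_a(x)$ be the mean increment of $F\circ W_{z,s}$ from $x$ under action $a$, and write $w=W_{z,s}(x)$.

If $w<0$, then $\Gamma_a(x)\ge0$.

If $0\le w\le1$, a jump loses at most $F(w)\le\phi(w)/\Theta$. With probability at least $\theta$ it gains at least $\phi(w)(e^{\Theta\theta}-1)/\Theta$. Combining these two cases,
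$$\Gamma_a(x)\ge\phi(w)/\Theta\qquad(w\le1).\tag{E.2}$$

If $w>1$, we use that $e^{\theta w}\phi(w)$ is nondecreasing. For $|u|\le1$ this gives
$$F(w+u)-F(w)\ge\phi(w)\frac{1-e^{-\theta u}}\theta\ge\phi(w)(u-\theta).$$
Also $\phi(w+u)\le e^\Theta\phi(w)$. Therefore
$$\frac1{|\mathcal A|}\sum_a\Gamma_a(x)\ge\theta\phi(w),\qquad|\Gamma_a(x)|\le e^\Theta\phi(w)\qquad(w>1,\ x\notin\mathcal S_0).\tag{E.3}$$

Fix $\zeta=\theta/(8|\mathcal A|e^\Theta)$ and $\omega'\in(1-1/d,\omega)$, and put $\bar\delta_t=(t+1)^{-\omega'}\ge\delta_t$.

**Step 2: exploration noise.** For $a\ne a'$, let
$$M_n(x)=\sum_{t<n}\delta_t\,\mathbf I(X_t=x,\text{ step }t\text{ explores})\big(\mathbf I(A_t=a)-\mathbf I(A_t=a')\big).$$
Condition on $\mathcal F_t$, with $x=X_t$ new. Since $\delta_n\le\delta_t$ for $n\ge t$, Hoeffding's lemma shows that
$$\exp\big(2\zeta\delta_t^{-1}(M_n(x)-\zeta\Lambda_n(x))\big),\qquad n\ge t,$$
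is a supermartingale starting from $1$. So $M_n(x)-\zeta\Lambda_n(x)$ ever exceeds $\bar\delta_t$ with probability at most $\exp(-2\zeta(t+1)^{\omega-\omega'})$. This is summable in $t$. By Borel–Cantelli, a.s. all visited $x$ outside a finite set $\mathcal S_1$ satisfy
$$|M_n(x)|\le\zeta\Lambda_n(x)+\bar\delta_{\tau(x)}\quad\text{for all }n,a,a'.\tag{E.4}$$

**Step 3: balance.** This step is pathwise. Take $H\ge1$ larger than $V$ on $\mathcal S_0\cup\mathcal S_1$. Let $\sigma_H$ be the first $n$ such that $\widehat Q_n(x,a)>\zeta|x|$ for some $a$ and some $x$ with $V(x)\ge H$.

Let $n\le\sigma_H$, and let $x$ be a visited state with $V(x)\ge H+1$. Then $|x|\ge B$, and every successor of $x$ has $V\ge H$. An update at $x$ at time $t<n$ therefore adds an amount between $(1-2\zeta)\delta_t|x|$ and $(1+2\zeta)\delta_t|x|$. If $a$ is greedy at $x$ at time $t<n$, it follows that
$$\Lambda_t(x,a)-\Lambda_t(x,a')\le2\zeta\Lambda_t(x).$$
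Apply this at the last greedy use $t<n$ of $a$ at $x$. Later uses of $a$ at $x$ are exploratory, so
$$\Lambda_n(x,a)-\Lambda_n(x,a')\le2\zeta\Lambda_n(x)+\delta_t+M_n(x)-M_t(x).$$
If there is no such $t$, the left side is at most $M_n(x)$. Using (E.4) for all pairs of actions, we obtain
$$\Big|\Lambda_n(x,a)-\frac{\Lambda_n(x)}{|\mathcal A|}\Big|\le4\zeta\Lambda_n(x)+3\bar\delta_{\tau(x)}.\tag{E.5}$$

**Step 4: a bound at a single state.** Let $V(z)\ge H$ and $n\le\sigma_H$. If $W_{z,s}(x)>1$, then $V(x)>H+1$. So (E.2), (E.3), (E.5) and the choice of $\zeta$ give, for every visited $x$,
$$\sum_a\Lambda_n(x,a)\Gamma_a(x)\ge\phi(W_{z,s}(x))\big(c\Lambda_n(x)-C\bar\delta_{\tau(x)}\big),$$
with $c=\min(1/\Theta,\theta/2)$ and $C=3|\mathcal A|e^\Theta$.

Let $f_z$ and $\Phi_z$ be the averages of $F\circ W_{z,s}$ and $\phi\circ W_{z,s}$ over $s\in[0,s_0]$. Sum over $x$, average over $s$, and use $W_{z,s}(z)=0$:
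$$c\,\phi(0)\Lambda_n(z)\le\sum_{t<n}\delta_t\big(f_z(X_{t+1})-f_z(X_t)\big)+\sup_k|\mathcal M^z_k|+C\sum_{x\text{ visited}}\Phi_z(x)\bar\delta_{\tau(x)}.\tag{E.6}$$
Here
$$\mathcal M^z_k=\sum_{t<k}\delta_t\big(f_z(X_{t+1})-\mathbb E(f_z(X_{t+1})\mid\mathcal F_t,A_t)\big).$$

Both $f_z$ and $\Phi_z$ vanish on $\{V<V(z)\}$. For large $|z|$, the process surely stays in this set up to time $t_z=\lfloor V(z)-V(X_0)\rfloor\asymp|z|$. We bound the three terms on the right of (E.6).

- By summation by parts, the first is at most $\delta_{t_z}\sup F$.
- By the maximal form of Azuma's inequality, the second exceeds $u>0$ with probability at most $2\exp(-c'u^2t_z^{2\omega-1})$. Since $\omega>1/2$, this is summable over $z$. The term therefore tends to $0$ a.s. as $|z|\to\infty$.
- Integration in $s$ gives $\Phi_z(x)\le C'/(1+|x-z|)$. So the $k$th largest value of $\Phi_z$ is $O(k^{-1/d})$. The relevant times $\tau(x)$ are distinct and exceed $t_z$. By rearrangement, the third term is at most a constant times $\sum_{k\ge1}k^{-1/d}(t_z+k)^{-\omega'}$. This tends to $0$, because $\omega'+1/d>1$.

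Thus $\Lambda_n(z)\le\Xi(z)$ whenever $V(z)\ge H$ and $n\le\sigma_H$. Here $\Xi(z)$ depends on neither $H$ nor $n$, and tends to $0$ a.s. as $|z|\to\infty$.

**Step 5: conclusion.** Choose $H$ so large that $C_0\Xi(z)\le\zeta$ whenever $V(z)\ge H$. If $\sigma_H$ were finite, (E.1) at time $\sigma_H$ would contradict its definition. So $\sigma_H=\infty$, and $\Lambda_\infty(z)\to0$ as $|z|\to\infty$. By (E.1), this proves the assertion about $\widehat Q_n$.

Suppose that $\Lambda_\infty(x)=\infty$ for some $x$. Since $\sum\delta_t^2<\infty$, the sum
$$\sum_t\delta_t\mathbf I\big(X_t=x,\ X_{t+1}-x\in\{e_1,\dots,e_d\}\big)$$
differs from its compensator by a convergent martingale, and so it diverges a.s. As $\delta_{t+1}\ge\delta_t/2$, we get $\Lambda_\infty(x+e_i)=\infty$ for some $i$. Iterating contradicts the previous paragraph.

Hence $\sum_t\delta_t\mathbf I(X_t\in U)<\infty$ a.s. for every bounded $U$. By Kronecker's lemma, $U$ is visited $o(n^\omega)$ times before time $n$. It follows that $n^{-1}\sum_{t<n}|X_t|\to\infty$ a.s. By Fatou's lemma the Cesàro means of $\mathbb E|X_n|$ diverge, and therefore so do the Abel means in (2.1). ∎
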